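# An elementary proof of asymptotic normality for renewable quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable quantile regression updates an estimate from the newest batch of a data stream and a stored Hessian matrix. The main theorem of Jiang and Yu (2022, Neurocomputing) states that this estimator has the same normal limit as the estimator based on all the data. Their proof rests on the asymptotic theory of smoothed quantile regression, including uniform convergence of the kernel Hessian. We give a short, self-contained proof in which one first-moment bound replaces that uniform convergence. The only probabilistic tools are the inequalities of Markov and Hoeffding and the classical limit theorems for i.i.d. variables. As in the original theorem, the data are i.i.d., the covariates are bounded and of fixed dimension, the conditional density and the kernel are smooth, and the bandwidths obey rate conditions. The kernel may take negative values, the number of batches is unrestricted, and only the size of the first batch must tend to infinity.

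*Keywords:* Quantile regression; Streaming data; Renewable estimation; Convolution smoothing; Asymptotic normality

## 1. Introduction

When data arrive continually and cannot all be kept, an estimator must be updated from the latest observations and a small summary of the earlier ones. Write $D_1,\dots,D_b$ for the batches received so far, $n_j$ for the size of $D_j$, and $N_j=n_1+\dots+n_j$. Schifano et al. [14] gave updating rules for estimating equations, under a bound on $b$ in terms of the batch sizes. Luo and Song [13] introduced renewable estimation for generalized linear models in order to remove that bound.

We study the linear quantile regression (QR) model [10], in which the conditional $\tau$-quantile of $Y$ given $X\in\mathbb R^p$ is

$$q_\tau(Y\mid X)=X^\top\beta_0, \tag{1.1}$$

with $\tau\in(0,1)$ and $p$ fixed. The streaming methods of [2] and [16] for this model restrict the growth of the batch sizes and the number of batches, respectively. Jiang and Yu [9] combined renewable estimation with the convolution smoothing of Fernandes, Guerre and Horta [3] (see also [7]). Their Theorem 2.1 gives the full-data normal limit when every $n_j\to\infty$, with no constraint on $b$.

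The proof in [9] takes four results from [3]: root-$n$ consistency, Lemmas 1 and 4, and Theorem 5. These include uniform convergence of the kernel Hessian, which [3] derives from a concentration inequality of Massart for empirical processes. The proof then adds up $O_p$ remainders obtained by induction over the batches. When $b$ grows, this needs uniformity in the batch index, which is not established there.

Renewable smoothed QR has since been studied in [15] and [19]. According to the account in [18], the former proves asymptotic normality, while the high-dimensional theory of the latter requires $b=o(\ln N_b)$. Weng, Guo and Rao [18] and Wang et al. [17] obtained error bounds that hold at all updates simultaneously. Their results concern penalized estimators in high dimensions. They assume nonnegative kernels and place conditions on the later batches, so they do not contain the theorem of [9].

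This paper makes three contributions.

1. We prove Theorem 2.1 of [9] without any result on QR, smoothed or not, and without empirical process theory. The main point is that the Hessian of an individual batch need not be close to its mean. It suffices to bound its *expected oscillation* on a small ball, and Fubini's theorem does this.
2. The bound is additive over observations, so the way the stream is cut into batches does not matter. The same argument covers fixed and growing $b$, and it requires only $n_1\to\infty$.
3. The argument also shows that, with probability tending to one, every updating equation has exactly one root. No rule for choosing a root is needed, even when a signed kernel makes the loss nonconvex.

The other ingredients are known. Our telescoping identity is the exact form of (A.4)–(A.8) in [9], which follow [13]. Deterministic induction over the updates on one good event is used in [4,5,17], and [12] controls accumulated Taylor errors through similar logarithmically enlarged radii. Table 1 compares the closest results.

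**Table 1.** Comparison with the closest results. The last column lists only the main conditions on the batches.

| Reference | Setting | Kernel | Batches |
|---|---|---|---|
| [9] | Fixed $p$ | May be signed | Every $n_j\to\infty$ |
| [17] | Penalized | Nonnegative, compact support | Weighted averages of $\{\ln(2pb)/(n_jh_j)\}^{1/2}$ tend to $0$, for bandwidths $h_j$ |
| [18] | Penalized | Nonnegative | $\min_j n_j\gtrsim(\ln p)^2$ and $b=o(p^\nu)$ for some $\nu$ |
| This paper | Fixed $p$ | May be signed | $n_1\to\infty$ |

Section 2 defines the estimator and states the theorem. Section 3 discusses the argument and its scope. The complete proof is in the Appendix.

## 2. Renewable parameter estimation

### 2.1. Smoothing quantile regression for one batch

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. copies of $(X,Y)$, and identify $D_j$ with the index set $\{N_{j-1}+1,\dots,N_j\}$, where $N_0=0$. For a kernel $K$, put $K_h(\cdot)=K(\cdot/h)/h$ and $\psi(v)=\int_{-\infty}^vK(u)\,du-\tau$. With $\rho_\tau(t)=t\{\tau-I(t<0)\}$ and bandwidth $h_j$, the smoothed loss of [3] on $D_j$ is

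$$L_j(\beta)=\sum_{i\in D_j}\int\rho_\tau(t)K_{h_j}(t-Y_i+X_i^\top\beta)\,dt. \tag{2.1}$$

Its gradient and Hessian are

$$U_j(\beta)=\sum_{i\in D_j}X_i\,\psi\Big(\frac{X_i^\top\beta-Y_i}{h_j}\Big),\qquad J_j(\beta)=\sum_{i\in D_j}X_iX_i^\top K_{h_j}(X_i^\top\beta-Y_i). \tag{2.2}$$

### 2.2. The estimator for streaming data sets

The estimator of [9, (2.10)] starts from a minimizer $\hat\beta_1$ of $L_1$. For $k\ge2$, $\hat\beta_k$ is a root of

$$G_k(\beta):=\hat J_{k-1}(\beta-\hat\beta_{k-1})+U_k(\beta)=0,\qquad\text{where}\quad \hat J_k=\sum_{j=1}^kJ_j(\hat\beta_j). \tag{2.3}$$

We read terms containing $\hat J_0$ as zero, so that $\hat\beta_1$ solves (2.3) with $k=1$. If some equation has no root, the estimator may be defined arbitrarily.

### 2.3. Large sample properties

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and assume the following.

**C1.** The kernel $K$ is even, integrable and twice differentiable, $K'$ and $K''$ are bounded, $\int K(u)\,du=1$, and $\int u^2|K(u)|\,du<\infty$.

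**C2.** The conditional density $f(y\mid x)$ of $Y$ given $X=x$ is strictly positive and differentiable in $y$. Both $f$ and $\partial f/\partial y$ are bounded.

**C3.** We have $\|X\|\le M$ for a constant $M$, and $\Sigma=E(XX^\top)$ is positive definite.

**Remark 2.1.** Each condition is part of the condition with the same name in [9]. The remaining requirements of [9], such as positive covariates and uniform continuity of $\partial f/\partial y$, are not used.

All limits are taken along a sequence of deterministic designs $(b,n_1,\dots,n_b,h_1,\dots,h_b)$ in which $n_1\to\infty$. The integers $b\ge1$ and $n_2,\dots,n_b\ge1$ may vary arbitrarily along the sequence.

**Theorem 2.1.** *Assume (1.1) and C1–C3, and let $n_1\to\infty$. Suppose that, for a fixed $\gamma\in(1/4,1/2)$ and a sequence $\eta\to0$,*

$$N_j^{-\gamma}\le h_j\le\eta N_j^{-1/4},\qquad j=1,\dots,b. \tag{2.4}$$

*Then, with probability tending to one, the equations (2.3) for $k=1,\dots,b$ have exactly one solution $(\hat\beta_1,\dots,\hat\beta_b)$, and its first component minimizes $L_1$. Moreover, with $\Omega=E\{f(X^\top\beta_0\mid X)XX^\top\}$,*

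$$\sqrt{N_b}(\hat\beta_b-\beta_0)=\frac{\Omega^{-1}}{\sqrt{N_b}}\sum_{i=1}^{N_b}X_i\{\tau-I(Y_i<X_i^\top\beta_0)\}+o_p(1)\ \xrightarrow{L}\ \mathcal N\big(0,\tau(1-\tau)\Omega^{-1}\Sigma\Omega^{-1}\big). \tag{2.5}$$

This contains Theorem 2.1 of [9]. The bandwidth conditions there are $h_j=o(N_j^{-1/4})$ and $h_j(N_j/\ln N_j)^{1/3}\to\infty$, and they give (2.4) with $\gamma=1/3$. When $b$ grows, these limits are understood uniformly in $j$. This is automatic if $h_j$ is a fixed function of $N_j$, such as the choice $(N_j\ln N_j)^{-1/4}$ in [9].

Taking a single batch shows that the pooled estimator with bandwidth $h_b$ has the same expansion (2.5). The renewable and pooled estimators therefore differ by $o_p(N_b^{-1/2})$.

## 3. Discussion

Renewable updating replaces each old score $U_j$ by its tangent at $\hat\beta_j$. If $\hat\beta_j$ lies within $r_j=N_j^{-1/2}\ln N_j$ of $\beta_0$, the resulting error at $\beta_0$ is at most $r_j$ times the oscillation of $J_j$ on that ball. The deterministic bound on the oscillation has order $n_jr_j/h_j^2$, which is too large when $h_j=o(N_j^{-1/4})$. Its expectation is only $O(n_jr_j/h_j)$, and the extra factor $h_j$ makes the total error negligible. The Hessians then have to be averaged only at the single point $\beta_0$, and only cumulatively. This is why the uniform theory of [3] can be dropped and why later batches may consist of one observation.

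Our result concerns the exact roots of (2.3), as does Theorem 2.1 of [9]. We do not treat the convergence of the Newton iterations used to compute them, or the penalized estimator in Section 3 of [9].

## Appendix A. Proof of the main result

Replacing $Y$ by $Y-X^\top\beta_0$ translates all the estimators by $-\beta_0$ and preserves the assumptions. We therefore take $\beta_0=0$, and we may assume $n_1\ge3$ and $\eta\le1$. The letters $c,C$ denote positive constants that depend only on $K$, $\tau$, $\gamma$ and the law of $(X,Y)$. Put

$$r_j=N_j^{-1/2}\ln N_j\le1,\qquad B_j=\{\beta:\|\beta\|\le r_j\},\qquad m(\beta)=E[X\{F(X^\top\beta\mid X)-\tau\}],$$

where $F$ is the conditional distribution function of $Y$.

By (1.1), $m(0)=0$. The Jacobian $\nabla m(\beta)=E\{f(X^\top\beta\mid X)XX^\top\}$ is bounded, continuous and positive definite. Let $2\lambda>0$ be the minimum of its smallest eigenvalue over the unit ball. Integrating along the segment from $0$ to $\beta$ gives the second of the bounds

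$$\Omega\succeq2\lambda I_p,\qquad \beta^\top m(\beta)\ge\lambda\|\beta\|\min(\|\beta\|,1). \tag{A.1}$$

Next we make the usual bias calculation (cf. [3]). Fubini's theorem and a change of variable give

$$E\Big\{\psi\Big(\frac{t-Y}{h}\Big)\,\Big|\,X\Big\}=\int K(v)F(t-hv\mid X)\,dv-\tau,\qquad E\{K_h(-Y)\mid X\}=\int K(v)f(-hv\mid X)\,dv.$$

Since $\int vK(v)\,dv=0$ and $\partial f/\partial y$ is bounded, Taylor's formula yields, for all $\beta$,

$$\|EU_j(\beta)-n_jm(\beta)\|\le Cn_jh_j^2,\qquad\|EJ_j(0)-n_j\Omega\|\le Cn_jh_j. \tag{A.2}$$

Finally, $i\le N_j$ for $i\in D_j$, so (cf. [6, Lemma 3])

$$\sum_{j\le k}n_jh_j^2\le\eta^2\sum_{i\le N_k}i^{-1/2}\le2\eta^2\sqrt{N_k}. \tag{A.3}$$

None of the three lemmas below involves the estimators. The first is the key estimate.

**Lemma 1.** *Let $W_j=\sup_{\beta,\beta'\in B_j}\|J_j(\beta)-J_j(\beta')\|$. Under the conditions of Theorem 2.1,*

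$$\Delta_1:=\sum_{j\le b}\frac{W_j\ln N_j}{N_j}=o_p(1).$$

**Proof of Lemma 1.** We first check that $K'$ is integrable, by Landau's device [11]. For an integer $l\ge1$, Taylor's formula with step $l^{-2}$ gives $|K'(u)|\le l^2\{|K(u)|+|K(u+l^{-2})|\}+Cl^{-2}$. Hence

$$\int_l^{l+1}|K'(u)|\,du\le2\int_l^{l+2}u^2|K(u)|\,du+Cl^{-2},$$

which is summable in $l$. As $K$ is even, $\int|K'|<\infty$. In particular, $K$ is bounded.

For $\beta\in B_j$ we have $|X_i^\top\beta|\le Mr_j$, so

$$W_j\le\frac{M^2}{h_j^2}\sum_{i\in D_j}\int_{-Mr_j}^{Mr_j}\Big|K'\Big(\frac{t-Y_i}{h_j}\Big)\Big|\,dt.$$

The integrand has expectation at most $h_j(\sup f)\int|K'|$. Thus $EW_j\le Cn_jr_j/h_j$. With $a=(1/2-\gamma)/3>0$ and $\ln^2N_j\le CN_j^a$, we obtain

$$E\Delta_1\le C\sum_{j\le b}n_jN_j^{-1-3a}\ln^2N_j\le Cn_1^{-a}\sum_{i\ge1}i^{-1-a}\to0.$$

Markov's inequality completes the proof. ∎

**Lemma 2.** *Let $S_k=\sum_{j\le k}U_j(0)$, $A_k=\sum_{j\le k}J_j(0)$ and $Z_k(\beta)=S_{k-1}+U_k(\beta)-n_km(\beta)$. Under the conditions of Theorem 2.1,*

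$$\Delta_2:=\max_{k\le b}\Big\|\frac{A_k}{N_k}-\Omega\Big\|+\max_{k\le b}\sup_{\|\beta\|\le N_k}\frac{\|Z_k(\beta)\|}{N_kr_k}=o_p(1).$$

**Proof of Lemma 2.** Hoeffding's inequality [8] states that a sum of $N$ independent variables with values in $[-R,R]$ differs from its mean by more than $t$ with probability at most $2\exp\{-t^2/(2NR^2)\}$.

Fix $\varepsilon>0$ and write $N=N_k$. By (A.2) and (A.3), the means are negligible: $\|EA_k/N-\Omega\|\le C\eta$ and $\|EZ_k(\beta)\|\le C\eta^2\sqrt N$. The map $Z_k$ is $CN^2$-Lipschitz. Up to an error $C$, it therefore suffices to bound $Z_k$ on the grid of mesh $N^{-2}$ in $[-N,N]^p$, which has at most $CN^{3p}$ points.

Apply Hoeffding's inequality to each entry of $A_k$, with $R=CN^\gamma$ and $t=\varepsilon N$. Apply it also to each coordinate of $Z_k$ at each grid point, with $R=C$ and $t=\varepsilon\sqrt N\ln N=\varepsilon N_kr_k$. The $N_k$ are distinct integers, so the probability that any of these deviations occurs, for any $k$, is at most

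$$C\sum_{N\ge n_1}\Big\{\exp(-c\varepsilon^2N^{1-2\gamma})+N^{3p}\exp(-c\varepsilon^2\ln^2N)\Big\}.$$

This is the tail of a convergent series and tends to zero. ∎

The last lemma serves only to exclude very distant roots of the first equation.

**Lemma 3.** *Under the conditions of Theorem 2.1, with probability tending to one, $\beta^\top U_1(\beta)>0$ whenever $\|\beta\|\ge n_1$.*

**Proof of Lemma 3.** The function $\psi$ is bounded, with limits $-\tau$ at $-\infty$ and $1-\tau$ at $+\infty$. Choose $v_0>0$ such that $\operatorname{sign}(v)\psi(v)\ge c$ for $|v|\ge v_0$. Since $h_1\le1$, treating the cases $|t|\ge|y|+v_0$ and $|t|<|y|+v_0$ separately gives

$$t\,\psi\{(t-y)/h_1\}\ge c|t|-C\min(|t|,|y|+v_0).$$

Take $t=X_i^\top\beta$ and $y=Y_i$, and note that $t^2/(M\|\beta\|)\le|t|\le M\|\beta\|$. For $\|\beta\|\ge n_1$ we get

$$\frac{\beta^\top U_1(\beta)}{n_1\|\beta\|}\ge\frac cM\lambda_{\min}\Big(\frac1{n_1}\sum_{i\in D_1}X_iX_i^\top\Big)-\frac C{n_1}\sum_{i\in D_1}\min\Big(M,\frac{|Y_i|+v_0}{n_1}\Big).$$

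The right side does not involve $\beta$. Its first term has a positive limit by the law of large numbers. Its second term tends to zero in mean by dominated convergence. ∎

**Proof of Theorem 2.1.** Put $\Delta=\Delta_1+\Delta_2=o_p(1)$.

*Step 1: telescoping.* Suppose that $\hat\beta_j$ solves (2.3) and lies in $B_j$ for each $j\le k$. The $j$-th equation can be written as

$$\hat J_j\hat\beta_j-\hat J_{j-1}\hat\beta_{j-1}=J_j(\hat\beta_j)\hat\beta_j-U_j(\hat\beta_j)=-U_j(0)+\int_0^1\{J_j(\hat\beta_j)-J_j(s\hat\beta_j)\}\hat\beta_j\,ds.$$

The integral has norm at most $W_jr_j$, and $\sum_{j\le k}W_jr_j\le\Delta_1\sqrt{N_k}$. Also $\|\hat J_k-A_k\|\le\sum_{j\le k}W_j\le\Delta_1N_k$. Summing the identity over $j$ and using the definition of $\Delta_2$, we find

$$\|\hat J_k\hat\beta_k+S_k\|\le\Delta\sqrt{N_k},\qquad\|\hat J_k-N_k\Omega\|\le\Delta N_k. \tag{A.4}$$

These bounds hold trivially for $k=0$.

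*Step 2: locating the roots.* Work on the event where $\Delta<\lambda/2$ and the conclusion of Lemma 3 holds. Its probability tends to one. We show by induction on $k\le b$ that $G_k$ has exactly one zero and that this zero lies in $B_k$. We use the classical method of showing that the vector field points outward (cf. [1]).

Assume the claim for all smaller indices. Then (A.4) holds for $k-1$, so $\hat J_{k-1}\succeq\lambda N_{k-1}I_p$. By the definition of $Z_k$,

$$G_k(\beta)=\hat J_{k-1}\beta+n_km(\beta)+Z_k(\beta)-(\hat J_{k-1}\hat\beta_{k-1}+S_{k-1}).$$

For $r_k\le\|\beta\|\le N_k$, (A.1), (A.4) and the definition of $\Delta_2$ therefore give

$$\frac{\beta^\top G_k(\beta)}{\|\beta\|}\ge\lambda N_{k-1}r_k+\lambda n_kr_k-\Delta N_kr_k-\Delta\sqrt{N_{k-1}}\ge(\lambda-2\Delta)N_kr_k>0.$$

The left side is also positive for $\|\beta\|>N_k$. For $k=1$ this is Lemma 3. For $k\ge2$, both $\hat J_{k-1}\hat\beta_{k-1}$ and $U_k(\beta)$ have norm at most $CN_k$. By (2.3) the left side is then at least $(\lambda n_1-C)N_k$, which is positive once $n_1$ exceeds a constant.

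Now $G_k$ is the gradient of

$$Q_k(\beta)=\tfrac12(\beta-\hat\beta_{k-1})^\top\hat J_{k-1}(\beta-\hat\beta_{k-1})+L_k(\beta).$$

We have shown that $Q_k$ has positive radial derivative wherever $\|\beta\|\ge r_k$. Hence $Q_k$ attains its global minimum in $B_k$ and has no stationary point outside $B_k$. On $B_k$, its Hessian $\hat J_{k-1}+J_k(\beta)$ is within $\sum_{j\le k}W_j$ of $A_k$, and hence within $\Delta N_k$ of $N_k\Omega$. So $Q_k$ is strictly convex on $B_k$, and the minimizer is the only zero of $G_k$. This completes the induction. Since $Q_1=L_1$, it also proves the first assertion of the theorem.

*Step 3: the limit.* Let $S^\circ=\sum_{i\le N_b}X_i\{I(Y_i<0)-\tau\}$. Its terms are i.i.d., with mean zero and covariance $\tau(1-\tau)\Sigma$. By (A.2) and (A.3), $\|E(S_b-S^\circ)\|\le C\eta^2\sqrt{N_b}$. The difference $S_b-S^\circ$ is a sum of $N_b$ independent terms. Since every $h_j\le\eta$, the $i$-th term has norm at most

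$$M\int_{|v|\ge|Y_i|/\eta}|K(v)|\,dv.$$

The second moment of this bound does not depend on $i$, and it tends to zero by dominated convergence because $P(Y=0)=0$. Thus $E\|S_b-S^\circ\|^2=o(N_b)$.

By Step 2, (A.4) holds for $k=b$ with probability tending to one. Consequently

$$\{\Omega+o_p(1)\}\sqrt{N_b}\,\hat\beta_b=-S^\circ/\sqrt{N_b}+o_p(1).$$

The central limit theorem for i.i.d. vectors and Slutsky's theorem give (2.5). ∎

## References

[1] J. Aitchison, S.D. Silvey, Maximum-likelihood estimation of parameters subject to restraints, Ann. Math. Stat. 29 (1958) 813–828.

[2] X. Chen, W. Liu, Y. Zhang, Quantile regression under memory constraint, Ann. Stat. 47 (2019) 3244–3273.

[3] M. Fernandes, E. Guerre, E. Horta, Smoothing quantile regressions, J. Bus. Econ. Stat. 39 (2021) 338–357.

[4] J. Gao, L. Peng, X. Guo, H. Lian, Renewable Lasso without batch-number constraints: a gradient-enhanced approach, arXiv:2606.11738 (2026).

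[5] D. Ham, M. Yu, T. Jacobson, Large-scale linear hypothesis testing for high-dimensional online M-estimation, arXiv:2610.07418 (2026).

[6] R. Han, L. Luo, Y. Lin, J. Huang, Online debiased Lasso for streaming data, arXiv:2106.05925 (2021).

[7] X. He, X. Pan, K.M. Tan, W.-X. Zhou, Smoothed quantile regression with large-scale inference, arXiv:2012.05187 (2020).

[8] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. 58 (1963) 13–30.

[9] R. Jiang, K. Yu, Renewable quantile regression for streaming data sets, Neurocomputing 508 (2022) 208–224.

[10] R. Koenker, G. Bassett, Regression quantiles, Econometrica 46 (1978) 33–50.

[11] E. Landau, Einige Ungleichungen für zweimal differentiierbare Funktionen, Proc. London Math. Soc. (2) 13 (1914) 43–49.

[12] J. Lee, J. Choi, D. Kim, M. Chae, Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification, arXiv:2604.27442 (2026).

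[13] L. Luo, P.X.-K. Song, Renewable estimation and incremental inference in generalized linear models with streaming data sets, J. Roy. Stat. Soc. B 82 (2020) 69–97.

[14] E. Schifano, J. Wu, C. Wang, J. Yan, M.-H. Chen, Online updating of statistical inference in the big data setting, Technometrics 58 (2016) 393–403.

[15] X. Sun, H. Wang, C. Cai, M. Yao, K. Wang, Online renewable smooth quantile regression, Comput. Stat. Data Anal. 185 (2023) 107781.

[16] K. Wang, H. Wang, S. Li, Renewable quantile regression for streaming datasets, Knowl.-Based Syst. 235 (2022) 107675.

[17] Y. Wang, L. Peng, Y. Yu, H. Lian, Robust online estimation and inference for high-dimensional expected shortfall regression with streaming data, arXiv:2612.03673 (2026).

[18] T. Weng, X. Guo, H. Rao, Batch-stable estimation and inference for high-dimensional quantile regression with streaming data, arXiv:2612.21752 (2026).

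[19] J. Xie, X. Yan, B. Jiang, L. Kong, Statistical inference for smoothed quantile regression with streaming data, J. Econometrics 249 (2025) 105924.
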